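# The Limits of Toll Design: Exponential Lower Bounds for Approximate Linear Programs of the Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many lower bounds for the traveling salesman problem (TSP) restrict the cost-to-go of its dynamic program to the span of a basis, and can be read as tolls charged to the salesman. We prove limits on this method that hold even if the resulting linear program is solved exactly. For asymmetric metric instances with $n$ cities, every cost-independent basis of dimension $2^{o(\sqrt n)}$ has worst-case ratio at least $3/2-o(1)$. Tolls tailored to the instance also fail if they have small *rank*, a measure that is polynomial for any polynomial-size sum of moats, monomials and state space relaxations. On explicit asymmetric metrics, rank $2^{o(\sqrt n)}$ leaves a ratio of $4/3-o(1)$, and a ratio below $5/4$ requires rank $2^{\Omega(n)}$. For symmetric costs in $\{1,2\}$ and a small absolute constant $\delta>0$, guaranteeing a ratio below $1+\delta$ requires rank, or cost-independent dimension, $2^{\Omega(n)}$. Unless $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$, such a guarantee is also impossible for tolls computed by polynomial-size circuits, even circuits designed for the instance.

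**Keywords:** traveling salesman problem, dynamic program, approximate linear program, state space relaxation, matrix rank

## 1 Introduction

The *traveling salesman problem* (TSP) has been known since 1962 to be a shortest path problem on an exponentially large network of states [3, 17]. Its *cost-to-go* function is too large to tabulate, but one can try to approximate it. *State space relaxations* do so by merging states [9], and *approximate linear programming* (ALP) does so by combining a few basis vectors [11, 25].

Toriello [30] showed that ALP unifies the classical TSP bounds, from the assignment bound to the Held-Karp bound, and interpreted its feasible solutions as tolls. He also introduced a family of progressively richer bases. The first has $O(n^2)$ vectors and yields exactly the Held-Karp bound [14, 30]. With all basis vectors present, the bound is the optimal tour cost. The main question this framework raises is whether a well-chosen basis of moderate size can come close to the optimum. We show that in the worst case it cannot.

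An instance has a depot $0$, other cities $N=\{1,\dots,n\}$, and costs $c_{ij}\ge0$. It is *metric* if the costs satisfy the triangle inequality on $N\cup0$; we allow asymmetry and zero costs. In state $(i,U)$ the salesman is at $i\in N$ and has yet to visit $U\subseteq N\setminus i$. The optimal tour cost $\mathrm{OPT}$ is the value of the *linear program* (LP)

$$
\begin{aligned}
\max\ & y_{0,N}\\
\text{s.t. }& y_{0,N}-y_{i,N\setminus i}\le c_{0i}, &&\forall\, i\in N\\
& y_{i,U\cup j}-y_{j,U}\le c_{ij}, &&\forall\, i\in N,\ j\in N\setminus i,\ U\subseteq N\setminus\{i,j\}\\
& y_{i,\varnothing}\le c_{i0}, &&\forall\, i\in N.
\end{aligned}\tag{1}
$$

We call a feasible solution a *toll schedule*. It certifies the bound $y_{0,N}$, and its *ratio* is $\mathrm{OPT}/y_{0,N}$. Our contributions address three ways of keeping a schedule small.

i) **Bases chosen before the costs.** Every such basis of dimension $2^{o(\sqrt n)}$ has worst-case ratio at least $3/2-o(1)$ on asymmetric metrics (Theorem 14). A ratio below $5/4$ requires dimension $2^{\Omega(n)}$ (Theorem 10). The basis vectors are arbitrary and need not be computable.

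ii) **Bases chosen after the costs.** Dimension alone is no obstacle here, since the true cost-to-go is a single vector. We therefore introduce the *rank* of a schedule. It is polynomial for polynomial-size sums of moats, monomials and state space relaxations, however they are selected. On explicit asymmetric metrics, rank $2^{o(\sqrt n)}$ gives a ratio of at least $4/3-o(1)$ (Theorem 13), and a ratio below $5/4$ requires rank $2^{\Omega(n)}$ (Theorem 10). For symmetric costs in $\{1,2\}$, the exponential bounds on dimension and rank hold at a ratio $1+\delta$ (Theorem 16).

iii) **Nonlinear approximations.** If every symmetric $\{1,2\}$ instance has a schedule of ratio at most $1+\delta$ that a polynomial-size circuit can evaluate, then $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$ (Theorem 17). The circuit may depend on the instance and take unlimited time to find. This is our only conditional lower bound.

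The worst-case ratio of the Held-Karp bound on asymmetric metrics is a constant [29] and is at least $2$ [7]. Watson [31] proves a ratio of $3/2$ after one round of lift-and-project on the balanced relaxation. Cheriyan, et al [8], treat every level of the Sherali-Adams hierarchy, with ratios that tend to $1$ as the level grows. Pelleriti and Pokutta [22], following a line of work that includes [6], show that linear and semidefinite formulations need exponential size to reach the ratio $1.0088$ for symmetric $\{1,2\}$ costs.

These results do not apply to a general ALP, which keeps all the exponentially many constraints of (1). Hardness of approximation, such as the $75/74$ threshold of [18], does not apply either, because separation for an ALP is already NP-hard with a quadratic basis [30, Lemma 17]. In automated planning, the feature size required by potential heuristics is studied in [10, 13], and the size of accurate learned heuristics in [23]. Our schedules need only be accurate at the initial state. We know of no earlier exponential lower bound for the TSP that covers arbitrary bases.

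Our matrix tools come from communication complexity [15, 24, 26, 28], and have a parallel in lower bounds on feature dimension in learning theory [4]. What we add is a way to make every good toll schedule separate a hard pair of state families.

Section 2 defines rank and collects the matrix inequalities. Section 3 treats asymmetric metrics, Section 4 treats symmetric costs and nonlinear tolls, and Section 5 concludes. We identify an element with its singleton set, write $[k]=\{1,\dots,k\}$, use $\oplus$ for addition modulo two, and take logarithms in base two.

## 2 Approximate Linear Program

A *basis* of dimension $m$ assigns a vector $b_{i,U}\in\mathbb R^m$ to each state. Let $\mathrm{ALP}(b,c)$ be the value of (1) under the restriction

$$y_{i,U}=\langle b_{i,U},\lambda\rangle,\qquad \lambda\in\mathbb R^m.\tag{2}$$

The zero schedule is feasible, so this value is attained and lies in $[0,\mathrm{OPT}]$. A basis is *cost-independent* if the same $b$ is used for all instances on $N\cup0$.

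Let $y^*_{i,U}$ be the true cost-to-go. Let $f_{i,U}$ be the least cost of a path that leaves the depot, visits exactly $N\setminus U$, and ends at $i$.

**Lemma 1.** *Every schedule satisfies $y_{0,N}-f_{i,U}\le y_{i,U}\le y^*_{i,U}$. If $c$ is metric and $y_{0,N}\ge0$, then $|y_{i,U}|\le2\,\mathrm{OPT}$.*

*Proof.* Sum the constraints of (1) along a shortest path to $(i,U)$, and along a shortest path from it. For metric costs, shortcutting an optimal tour gives $f_{i,U}\le\mathrm{OPT}+c_{0i}$ and $y^*_{i,U}\le c_{i0}+\mathrm{OPT}$, and $c_{0i},c_{i0}\le\mathrm{OPT}$. □

Suppose one state is cheap to reach and another is cheap to finish from. By the lemma, a schedule with a large bound must value the first well above the second. All our proofs exploit this.

### 2.1 The Rank of a Toll Schedule

**Definition 2.** Let $\varphi$ be a real function on the subsets of $N\setminus i$. For a partition $(A,B)$ of $N\setminus i$, form the matrix with entries $\varphi(X\cup X')$, indexed by $X\subseteq A$ and $X'\subseteq B$. The *rank* of $\varphi$ is the largest rank of this matrix over all partitions. The rank of a schedule $y$ is the largest rank of the functions $U\mapsto y_{i,U}$, $i\in N$.

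**Proposition 3.** *Rank is subadditive under linear combinations and submultiplicative under products. Furthermore:*

*a) The indicators of $W\subseteq U$ and of $W\cap U=\varnothing$ have rank at most one.*

*b) Let $g:2^N\to G$ be such that $g(U)$ and $j\in U$ determine $g(U\setminus j)$. Every function of $g(U)$ has rank at most $|G|$.*

*c) For $q\in\mathbb Z^N$, every function of $\sum_{k\in U}q_k$ has rank at most $1+\sum_k|q_k|$.*

*Proof.* The first sentence holds for sums and entrywise products of matrices. Each indicator in (a) is a function of $X$ times a function of $X'$. In (b), row $X$ is determined by $g(X\cup B)$, since $X\cup X'$ arises from $X\cup B$ by deleting $B\setminus X'$. In (c), row $X$ is determined by $\sum_{k\in X}q_k$. In both cases the stated number bounds the number of distinct rows. □

Part (a) covers monomials, moats, and every approximation $P(\mathcal U)$ of [30, Definition 13]: with $s$ nonzero multipliers, these have rank at most $s+1$. Part (b) covers state space relaxations [9]. Part (c) covers ridge functions, which are used as basis vectors in [1], provided their inner weights are polynomially bounded integers. It thus covers one-hidden-layer networks with such weights and any activation function. All of these choices may depend on $c$.

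**Definition 4.** A *product family* consists of a city $a$, a partition $(A,B)$ of $N\setminus a$, and sets $U_{\alpha\beta}=A_\alpha\cup B_\beta$, where $A_\alpha\subseteq A$, $B_\beta\subseteq B$, and all the $A_\alpha$ have the same cardinality.

A *relabeling* of an instance permutes the names of the cities in $N$. The next lemma lets us treat rank and dimension together.

**Lemma 5.** *Fix an instance $c$ and a product family. Suppose either that*

*a) $y$ is a schedule of rank at most $R$, and $v=y_{0,N}$; or*

*b) $b$ is a basis of dimension at most $R$, and $v$ is the minimum of $\mathrm{ALP}(b,c')$ over the relabelings $c'$ of $c$.*

*Then some matrix $Y$ of rank at most $R$ satisfies*

$$v-f_{a,U_{\alpha\beta}}\le Y_{\alpha\beta}\le y^*_{a,U_{\alpha\beta}}.\tag{3}$$

*If $c$ is metric and $v\ge0$, then also $|Y_{\alpha\beta}|\le2\,\mathrm{OPT}$.*

*Proof.* In case (a), take $Y_{\alpha\beta}=y_{a,U_{\alpha\beta}}$ and apply Lemma 1.

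In case (b), fix $\alpha_0$. For each $\alpha$, choose a permutation $\pi_\alpha$ that fixes every city outside $A$ and maps $A_\alpha$ onto $A_{\alpha_0}$. Let $\lambda^\alpha$ be optimal for the instance in which each city $i$ is renamed $\pi_\alpha(i)$. Then $y^\alpha_{i,U}=\langle b_{\pi_\alpha(i),\pi_\alpha(U)},\lambda^\alpha\rangle$ gives a schedule for $c$ with bound at least $v$. The matrix

$$Y_{\alpha\beta}=y^\alpha_{a,U_{\alpha\beta}}=\langle b_{a,A_{\alpha_0}\cup B_\beta},\lambda^\alpha\rangle$$

has rank at most $R$, and Lemma 1 applies to each row. □

### 2.2 Three Matrix Inequalities

**Lemma 6** (Forster [15]). *Let $S$ be a $k\times k$ matrix with entries $\pm1$ and spectral norm $\|S\|$. A real matrix whose entries are nonzero and have the signs of $S$ has rank at least $k/\|S\|$.*

The other two inequalities are versions of Sherstov's pattern matrix method [26] and Razborov's bound for set disjointness [24]. We prove them in the form we need. For $\alpha=(j,s)\in\{1,2\}^L\times\{0,1\}^L$ and $\beta\in\{0,1\}^{L\times2}$, define $h(\alpha,\beta)\in\{0,1\}^L$ by

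$$h(\alpha,\beta)_\ell=s_\ell\oplus\beta_{\ell,j_\ell}.\tag{4}$$

For a matrix $Y$ with these indices, let $\bar Y_\alpha(u)$ be the average of $Y_{\alpha\beta}$ over all $\beta$ with $h(\alpha,\beta)=u$.

**Lemma 7.** *Let $\mu,\nu$ be distributions on $\{0,1\}^L$ with equal marginals on every set of fewer than $d$ coordinates. If $Y$ has rank at most $R$ and entries in $[-M,M]$, then some row $\alpha$ satisfies*

$$|\mathbb E_\mu\bar Y_\alpha-\mathbb E_\nu\bar Y_\alpha|\le2M\sqrt{R\,2^{-d}}.$$

*Proof.* Take inner products with respect to the uniform distribution on $\beta$, and let $\Pi$ be the orthogonal projection onto the row space of $Y$. Put $\phi_\alpha(\beta)=2^L(\mu-\nu)(h(\alpha,\beta))$. Since $h(\alpha,\beta)$ is uniform when $\beta$ is, the left side equals $|\langle\phi_\alpha,Y_\alpha\rangle|$, which is at most $M\|\Pi\phi_\alpha\|$.

For $I\subseteq[L]$, let $\gamma_I$ be the difference between the $\mu$-mean and the $\nu$-mean of $(-1)^{\sum_{\ell\in I}u_\ell}$. Then $|\gamma_I|\le2$, and $\gamma_I=0$ if $|I|<d$. Fourier expansion gives

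$$\phi_\alpha=\sum_I\gamma_I(-1)^{\sum_{\ell\in I}s_\ell}\chi_{I,j},\qquad\chi_{I,j}(\beta)=(-1)^{\sum_{\ell\in I}\beta_{\ell,j_\ell}}.$$

Averaging over $s$ cancels the cross terms in $\|\Pi\phi_\alpha\|^2$. Averaging over $j$ then yields

$$\mathbb E_\alpha\|\Pi\phi_\alpha\|^2=\sum_I\gamma_I^2\,2^{-|I|}\sum_{j\in\{1,2\}^I}\|\Pi\chi_{I,j}\|^2\le4\cdot2^{-d}R.$$

The inequality holds because the functions $\chi_{I,j}$ in the double sum are orthonormal and $\Pi$ has trace at most $R$. Choose a row that is no worse than the average. □

**Lemma 8.** *Let $L\ge2$ and $R\ge1$. Let $Y$ have a row for each $P\subseteq[4L]$ with $|P|=L$, and a column for each $Q\subseteq[4L]$. Suppose it has rank at most $R$ and entries in $[-M,M]$. Then*

$$\min_{|P\cap Q|=1}Y_{PQ}-\max_{P\cap Q=\varnothing}Y_{PQ}\le O\!\left(\frac{M\log^2(RL)}{L}\right),$$

*with an absolute implied constant.*

*Proof.* Let $r=\lceil\log(RL^2)\rceil$ and $C=\lfloor L/r^2\rfloor$. If $C<2$, the trivial bound $2M$ suffices. Otherwise we construct $\mu$ and $\nu$ in the manner of Špalek [28]. Set

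$$T=\{0,1\}\cup\{Cj^2:j\in[r]\},\qquad\omega_t=\prod_{t'\in T\setminus t}(t-t')^{-1}.$$

By Lagrange interpolation, $\sum_{t\in T}\omega_tq(t)=0$ for every polynomial $q$ of degree at most $r$. In particular, the positive and negative $\omega_t$ have equal total mass. Also, $\omega_0$ and $\omega_1$ have opposite signs.

Let $\nu$ choose $t$ with probability proportional to $|\omega_t|$ among the indices whose $\omega_t$ has the sign of $\omega_0$, and then choose a uniform vector with $t$ ones. Define $\mu$ likewise from the other indices. Given $t$, the probability that $k$ specified coordinates equal one is a polynomial of degree $k$ in $t$. Hence $\mu$ and $\nu$ have equal marginals on any $r$ coordinates. Moreover,

$$\left|\frac{\omega_{Cj^2}}{\omega_0}\right|=\frac1{Cj^2-1}\prod_{i\in[r]\setminus j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(r!)^2}{(Cj^2-1)(r-j)!\,(r+j)!}\le\frac2{(C-1)j^2}.$$

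Therefore, except with probability $\eta=4/(C-1)$ in each case, $\nu$ gives the zero vector and $\mu$ gives a vector with a single one.

Identify $[4L]$ with $[L]\times\{1,2\}\times\{0,1\}$, and put

$$P_\alpha=\{(\ell,j_\ell,1\oplus s_\ell):\ell\in[L]\},\qquad Q_\beta=\{(\ell,j,\beta_{\ell,j}):\ell\in[L],\ j\in\{1,2\}\}.$$

Then $|P_\alpha\cap Q_\beta|$ is the number of ones in $h(\alpha,\beta)$. Let $\theta_1$ and $\theta_0$ be the minimum and maximum in the statement. In the submatrix on these rows and columns, every row has $\mathbb E_\mu\bar Y_\alpha\ge\theta_1-2M\eta$ and $\mathbb E_\nu\bar Y_\alpha\le\theta_0+2M\eta$. Lemma 7 with $d=r$ gives $\theta_1-\theta_0\le4M\eta+2M/L$, and $\eta=O(r^2/L)$. □

## 3 Lower Bounds for Asymmetric Metrics

Our instances are shortest path metrics of *lane networks*. Such a network has cities $(t,p)$ in layers $t=0,\dots,T$ and lanes $p\in[w]$, with the depot in layer $0$. It has two kinds of arcs:

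- *Forward arcs* cost zero and lead to later layers. They include every straight arc $(t,p)\to(t+1,p)$.
- *Return arcs* $(T,p)\to(0,\tau(p))$ cost one. Here $\tau$ is the cycle $(1\;2\,\cdots\,w-1)$, which fixes lane $w$.

A *pass* is a path of forward arcs from layer $0$ to layer $T$. A permutation $\pi$ of the lanes is *permitted* if, for some $t$, all the arcs $(t,p)\to(t+1,\pi(p))$ exist. Computing with products of permutations in this way is reminiscent of Barrington's branching programs [2].

**Lemma 9.** *Suppose all permitted permutations are even, and some pass starts and ends in lane $w$ but visits another lane. Then $\mathrm{OPT}=w+1$.*

*Proof.* The optimum is the least number of return arcs in a closed walk through all cities. A walk with $k$ returns consists of $k$ passes, and a pass visits at most one city per layer, so $k\ge w$.

If $k=w$, the passes partition every layer, so they join consecutive layers by permitted permutations. Their product, followed by $\tau$, must be a $w$-cycle because the walk is connected. This is impossible, since the product has the sign of $\tau$, which is opposite to the sign of a $w$-cycle.

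Conversely, the straight passes and the return arcs form two cycles of total cost $w$. The pass in the hypothesis and its return arc form a cycle of cost one that meets both. The union is a connected Eulerian multigraph. □

### 3.1 Four Lanes

Let $w=4$ and $T=3L$, so $n=12L+3$. Between consecutive layers, include the straight arcs and the lane changes

$$1\to2,\qquad2\to3,\qquad3\to1,\qquad2\to4,\qquad4\to1.$$

These five changes contain just two cycles, which intersect. Thus the permitted permutations are the identity, $(1\,2\,3)$ and $(1\,2\,4)$, all even. The pass $4,1,2,4,\dots,4$ completes the hypothesis of Lemma 9, so $\mathrm{OPT}=5$. The depot is $(0,2)$.

**Theorem 10.** *On this instance, every schedule of rank less than $2^{L/2}-1$ has $y_{0,N}\le4$. Every basis of dimension less than $2^{L/2}-1$ has ALP value at most $4$ on some relabeling of the instance.*

*Proof.* For $\alpha,\beta\in\{0,1\}^L$, form the word

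$$(u_0,\dots,u_{3L})=(0,\alpha_1,\beta_1,0,\alpha_2,\beta_2,0,\dots,0,\alpha_L,\beta_L,0).$$

In layer $t$, mark the cities in lanes $1+u_t$ and $4$. Let $a=(0,1)$, and let $U_{\alpha\beta}$ contain the marked cities other than $a$. This is a product family, with $A$ the union of the layers $t\equiv1\pmod3$.

Join layers $t$ and $t+1$ by the identity if $u_t=u_{t+1}$, by $(1\,2\,3)$ if $u_tu_{t+1}=01$, and by $(1\,2\,4)$ if $u_tu_{t+1}=10$. Each choice maps marked cities to marked cities. We obtain two passes through the marked cities and two through the unmarked ones.

The marked pass that occupies lane $4$ changes exactly at the occurrences of $10$. The word has $\sum_\ell(\alpha_\ell\vee\beta_\ell)$ such occurrences; call $(\alpha,\beta)$ *even* or *odd* according to this sum. The overall lane permutation is even and preserves $\{1,4\}$. It is therefore the identity for even pairs and $(1\,4)(2\,3)$ for odd pairs.

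For an even pair, the salesman follows the unmarked pass from the depot to $(T,2)$ and returns to $(0,3)$. He then follows the other unmarked pass to $(T,3)$ and returns to $a$. Hence $f_{a,U_{\alpha\beta}}\le2$.

For an odd pair, he follows the marked pass from $a$ to $(T,4)$ and returns to $(0,4)$. He then follows the other marked pass to $(T,1)$ and returns to the depot. Hence $y^*_{a,U_{\alpha\beta}}\le2$.

Suppose $v>4$ in Lemma 5. By (3),

$$Y_{\alpha\beta}>2\text{ for even pairs},\qquad Y_{\alpha\beta}\le2\text{ for odd pairs}.\tag{5}$$

Subtracting a constant slightly greater than $2$ from every entry raises the rank by at most one. It produces the sign pattern

$$S=\begin{pmatrix}1&-1\\-1&-1\end{pmatrix}^{\otimes L},\qquad\|S\|=2^{L/2}.$$

By Lemma 6, any matrix satisfying (5) has rank at least $2^{L/2}-1$. □

Using the tolls to prune the dynamic program does not avoid the difficulty.

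**Corollary 11.** *Let $y$ be a schedule of rank $R$ for this instance. Best-first search with priority $f_{i,U}+y_{i,U}$ expands at least $2^{L/2}-R-1$ states before the least open priority exceeds $4$.*

*Proof.* Suppose $k$ even pairs have $y_{a,U_{\alpha\beta}}\le2$. Changing these entries to $3$ gives a matrix of rank at most $R+k$ that satisfies (5), so $k\ge2^{L/2}-R-1$. These $k$ states have priority at most $4$. By (1), priorities do not decrease along shortest paths from the initial state. All $k$ states are therefore expanded before any state of larger priority. □

**Remark 12.** Without the triangle inequality there is no finite ratio. Give all network arcs cost zero and all other ordered pairs cost one. The proof of Lemma 9 shows $\mathrm{OPT}\ge1$. The paths in Theorem 10 now cost zero, so the same rank and dimension restrictions force a bound of at most $0$.

### 3.2 Three Lanes

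Let $w=3$ and $T=20L$ with $L\ge2$, so $n=60L+2$. Between consecutive layers, include the straight arcs and the changes $1\to2$, $2\to3$ and $3\to1$. The permitted permutations are the identity and $(1\,2\,3)$, and $3,1,2,3,\dots,3$ is a pass. Thus $\mathrm{OPT}=4$. The depot is again $(0,2)$.

**Theorem 13.** *On this instance, every schedule of rank at most $R$, where $R\ge1$, satisfies*

$$y_{0,N}\le3+O\!\left(\frac{\log^2(Rn)}n\right).$$

*Proof.* Assume $y_{0,N}\ge0$. For $P,Q\subseteq[4L]$ with $|P|=L$, mark one city per layer as follows. The marked lanes in the five layers $5(k-1),\dots,5k-1$ are

$$1,\qquad1+\mathbf 1[k\in P],\qquad2-\mathbf 1[k\in Q],\qquad2,\qquad3,$$

and the marked lane in layer $T$ is $1$. Let $a=(0,1)$, and let $U_{PQ}$ contain the other marked cities. This is a product family, with $A$ the union of the layers $t\equiv1\pmod5$.

Consecutive marked cities are joined by an arc, except for one step from lane $2$ to lane $1$ for each $k\in P\cap Q$. If $P\cap Q=\varnothing$, the marked cities form a pass from $a$ to $(T,1)$, whose return arc leads to the depot. Hence $y^*_{a,U_{PQ}}\le1$.

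Now let $|P\cap Q|=1$. At each ordinary step, use the permitted permutation that maps the marked city to the next marked city. At the exceptional step, use the transposition $(1\,2)$. It moves the unmarked cities along the existing arcs $1\to2$ and $3\to3$, so the unmarked cities form two passes.

The overall permutation is odd and fixes lane $1$, so it exchanges lanes $2$ and $3$. The salesman can travel from the depot to $(T,3)$, return to $(0,3)$, travel to $(T,2)$, and return to $a$. Hence $f_{a,U_{PQ}}\le2$.

The matrix of Lemma 5 has entries in $[-8,8]$. They are at least $y_{0,N}-2$ when $|P\cap Q|=1$, and at most $1$ when $P\cap Q=\varnothing$. Lemma 8 completes the proof. □

### 3.3 Two Lanes

For cost-independent bases we can hide the instance among copies of the depot, which gives a larger ratio.

**Theorem 14.** *For every $n\ge27$ and every basis $b$ of dimension $m\ge1$, there is a metric instance $c$ with*

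$$\mathrm{OPT}=3,\qquad\mathrm{ALP}(b,c)\le2+O\!\left(\frac{\log^2(mn)}n\right).$$

*In particular, for fixed $\varepsilon>0$ and large $n$, a cost-independent basis with worst-case ratio at most $3/2-\varepsilon$ has dimension $2^{\Omega(\sqrt{\varepsilon n})}$.*

*Proof.* Let $L=\lfloor(n-3)/8\rfloor\ge3$, $w=2$ and $T=L+1$, with depot $(0,1)$. Besides the straight arcs, include the crossing arcs

$$(t-1,p)\to(t+1,3-p),\qquad t\in[L],\ p\in\{1,2\}.$$

Each crossing skips a layer, so only the identity is permitted. A pass can cross twice, and Lemma 9 gives $\mathrm{OPT}=3$.

Reserve fixed names for the cities in layers $0$ and $T$, and let $a=(T,1)$. From the remaining names in $N$, form $4L$ disjoint pairs indexed by $[4L]$. For $P\subseteq[4L]$ with $|P|=L$, define $c^P$ by assigning the pairs in $P$ to layers $1,\dots,L$. Every unassigned name denotes a copy of the depot, at distance zero from it in both directions. Each $c^P$ is metric and has optimum $3$.

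For $Q\subseteq[4L]$, let $U_Q$ be the union of the pairs in $Q$. If $P\cap Q=\varnothing$, then $U_Q$ contains only depot copies, and the cost-to-go from $(a,U_Q)$ is at most $1$.

If $|P\cap Q|=1$, then $U_Q$ consists of depot copies and one layer $t\in[L]$. The salesman first visits the depot copies outside $U_Q$. He follows lane $1$, crosses over layer $t$ to lane $2$, continues to $(T,2)$, and returns to $(0,2)$. He then follows lane $2$, crosses over layer $t$ to lane $1$, and continues to $a$. This reaches $(a,U_Q)$ at cost $1$.

Let $\lambda^P$ be optimal for $c^P$, and let $v=\min_P\mathrm{ALP}(b,c^P)$. The matrix $Y_{PQ}=\langle b_{a,U_Q},\lambda^P\rangle$ has rank at most $m$. By Lemma 1 its entries lie in $[-6,6]$, are at least $v-1$ when $|P\cap Q|=1$, and are at most $1$ when $P\cap Q=\varnothing$. Lemma 8 gives the stated bound on $v$. □

Zero costs are only a convenience in this section. Adding $\varepsilon$ to every cost changes $f$, $y^*$ and $\mathrm{OPT}$ by at most $(n+1)\varepsilon$. The three ratios therefore persist for positive costs, up to an arbitrarily small loss.

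## 4 Symmetric Costs and Nonlinear Tolls

Lane networks rely on asymmetry. For symmetric costs we use the textbook reduction from satisfiability to Hamiltonicity [27], and keep track of the salesman's state partway through the tour. Costs in $\{1,2\}$ are automatically metric.

Consider a formula in conjunctive normal form whose variables are divided into nonempty *early* and *late* classes. A clause is *early* or *late* if all its variables are, and *mixed* otherwise. A partial assignment satisfies a clause if it makes one of its literals true.

**Lemma 15.** *Suppose each variable occurs at most $\Delta$ times. There is a symmetric instance with costs in $\{1,2\}$, whose number of cities is linear in the formula's size, together with a city $a$ and a set $U(Z)$ for each set $Z$ of mixed clauses. The set $U(Z)$ is a fixed set together with three separate cities for each clause of $Z$. The following hold:*

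*a) If an assignment of the early variables satisfies all early clauses and all mixed clauses outside $Z$, then $f_{a,U(Z)}=n-|U(Z)|$.*

*b) If an assignment of the late variables satisfies all late clauses and all clauses of $Z$, then $y^*_{a,U(Z)}=|U(Z)|+1$.*

*c) If every full assignment violates at least $V$ clauses, then $\mathrm{OPT}\ge n+1+V/(2\Delta)$.*

*Proof.* We first build a digraph. Order the $k$ variables with the $k_0$ early ones first. Create junction nodes $J_0,\dots,J_{k-1}$, put $J_k=J_0$, and create a node for each clause. A variable with $r$ occurrences receives a bidirected path, its *row*,

$$e,\ s_0,\ p_1,\ q_1,\ s_1,\ \dots,\ p_r,\ q_r,\ s_r,\ e'.$$

For the $i$-th variable, add arcs from $J_{i-1}$ to both ends of its row and from both ends to $J_i$. If its $t$-th occurrence is in clause $C$, add $p_t\to C\to q_t$ for a positive occurrence, and $q_t\to C\to p_t$ for a negative one.

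Replace each node $x$ by cities $x^-,x^0,x^+$. The pairs $x^-x^0$ and $x^0x^+$ cost one, as does $x^+z^-$ for each arc $x\to z$. All other pairs cost two. The depot is $J_0^0$, and $a=J_{k_0}^0$. The set $U(Z)$ contains $J_{k_0}^+$, $J_0^-$, and the cities of the late rows, the junctions $J_{k_0+1},\dots,J_{k-1}$, the late clauses and the clauses in $Z$.

For (a) and (b), traverse each relevant row rightward if its variable is true and leftward otherwise. Detour once to each required clause, at an occurrence that satisfies it. Every leg costs one.

For (c), take a tour with $g$ legs of cost two. Call a node *bad* if one of its cities is an end of such a leg, and *good* otherwise. At most $2g$ nodes are bad. Let $F$ contain the arcs $x\to z$ for which $x^+z^-$ is a leg. At a good node the tour uses both internal pairs, so exactly one arc of $F$ enters and one leaves. Two good nodes cannot form a 2-cycle in $F$, as that would give a six-city subtour.

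Consider a row whose nodes are all good. Each $s_t$ is entered from one side and left toward the other, so it has a direction. We claim that these directions agree.

Suppose $s_{t-1}$ points right and $s_t$ points left. Then $F$ contains $s_{t-1}\to p_t$ and $s_t\to q_t$. The arc leaving $p_t$ cannot go to $s_{t-1}$, which would form a 2-cycle, or to $q_t$, which is already entered. It must go to a clause, and likewise for $q_t$. But only one of $p_t,q_t$ has an arc to a clause. In the opposite case, the same argument shows that both are entered from a clause, which is also impossible.

Set the row's variable to true if the direction is rightward and to false otherwise. Set the variables of the other rows arbitrarily. In a good rightward row, $q_t\to s_t$ belongs to $F$, so an arc of $F$ from this row to a clause starts at some $p_t$ and represents a positive occurrence. In a good leftward row, such an arc represents a negative occurrence. Hence a clause is satisfied whenever its node and all its variables' rows are good. Each bad node affects at most $\Delta$ clauses, so $V\le2g\Delta$. □

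We use mixed clauses only to express equalities between an early variable $x$ and a late variable $x'$, through the pair $(x\vee\neg x')$, $(\neg x\vee x')$. Given a value for $x$, put in $Z$ the one clause of the pair that this value does not satisfy. The same value for $x'$ satisfies that clause. We say that $Z$ *records* the chosen values. Its size does not depend on them.

**Theorem 16.** *There are constants $\delta,\kappa>0$ and, for infinitely many $n$, a symmetric instance with costs in $\{1,2\}$ with the following properties. Every schedule of rank at most $2^{\kappa n}$ has $y_{0,N}\le\mathrm{OPT}/(1+\delta)$. Every basis of dimension at most $2^{\kappa n}$ has ALP value at most $\mathrm{OPT}/(1+\delta)$ on some relabeling.*

*Proof.* As in [22], we use two distant cosets of the image of a sparse linear map. Gallager's codes [16] give a constant $\gamma>0$ such that, for every large $L$ divisible by six, some $L\times L/2$ matrix $G$ over $\mathbb F_2$ has three ones per row, six per column, and every set of fewer than $\gamma L$ rows linearly independent.

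The image of $G$ has at most $2^{L/2}$ elements, and a Hamming ball of radius $L/10$ has at most $2^{0.47L}$. Some vector $e$ is therefore at distance at least $L/10$ from the image. Let $\mu$ be uniform on the image and $\nu$ uniform on its translate by $e$. Both have uniform marginals on fewer than $d=\gamma L$ coordinates.

Take early variables for the bits of $(\alpha,\beta,x)$ and late variables for those of $(\alpha',\beta',x')$. Here $\alpha,\beta,\alpha',\beta'$ are as in (4), and $x,x'\in\mathbb F_2^{L/2}$. Impose

$$h(\alpha,\beta)=Gx,\qquad h(\alpha',\beta')=Gx'\oplus e,\qquad(\alpha,\beta)=(\alpha',\beta').$$

For each $\ell\in[L]$, the constraints belonging to coordinate $\ell$ take $O(1)$ clauses, and every variable occurs $O(1)$ times. Under any assignment, $G(x\oplus x')\oplus e$ has at least $L/10$ ones, and each such coordinate has a violated clause. Lemma 15 gives an instance with $n=\Theta(L)$ and $\mathrm{OPT}\ge(1+2\delta)(n+1)$, for a constant $\delta>0$.

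Let $U_{\alpha\beta}=U(Z)$, where $Z$ records $(\alpha,\beta)$. These sets have a common size $k$. They form a product family, with $A$ the cities of the mixed clauses for the bits of $\alpha$.

Assume $v\ge0$ in Lemma 5, so $|Y_{\alpha\beta}|\le4(n+1)$. By Lemma 15 and (3), $Y_{\alpha\beta}\ge v-(n-k)$ when $h(\alpha,\beta)$ lies in the support of $\mu$. Similarly, $Y_{\alpha\beta}\le k+1$ when it lies in the support of $\nu$. Lemma 7 yields

$$v\le(n+1)\left(1+8\sqrt{R\,2^{-d}}\right).$$

Choose $\kappa$ so that $\kappa n\le d/2$. For $R\le2^{\kappa n}$ the right side is $(1+o(1))(n+1)$, which proves the claim for large $L$. □

A schedule can have large rank and still be easy to evaluate. Our last result addresses all efficiently evaluable schedules, including deep networks of polynomial size and precision. NP-hardness alone says little here, since a circuit built for one instance can store its optimal value. We instead adapt the idea of *feasible interpolation* from proof complexity [19, 20].

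**Theorem 17.** *There is a constant $\delta>0$ with the following property. Suppose every symmetric instance with costs in $\{1,2\}$ has a schedule with $y_{0,N}\ge\mathrm{OPT}/(1+\delta)$ whose entries $y_{i,U}$ can be computed from $(i,U)$, to within $1/3$, by a Boolean circuit of size polynomial in $n$. The circuit may depend arbitrarily on the instance. Then any two disjoint languages in $\mathrm{NP}$ are separated by polynomial-size circuits. In particular, $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$, and integers can be factored by polynomial-size circuits.*

*Proof.* We use the following form of the theorem on probabilistically checkable proofs of proximity [5, 12]. There is a constant $\gamma>0$ such that any circuit can be converted in polynomial time to a 3-CNF formula, on its input bits and auxiliary variables, with two properties:

- Every accepted input extends to a satisfying assignment.
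- If an input differs from every accepted input in at least a $1/24$ fraction of its bits, every extension violates at least a $\gamma$ fraction of the clauses.

Let $\mathcal L_0,\mathcal L_1\in\mathrm{NP}$ be disjoint, and fix a large input length $k$. We may assume both contain strings of length $k$, since otherwise separation is trivial. Let $E:\{0,1\}^k\to\{0,1\}^q$ be a polynomial-time code whose codewords differ pairwise in at least $q/4$ positions. By repeating the code, make $q$ at least $k$ plus the witness length for either language.

For $\sigma\in\{0,1\}$, consider the circuit that accepts $(\xi,x,\text{witness})$ when $\xi=E(x)$ and the witness certifies $x\in\mathcal L_\sigma$. It has at most $2q$ inputs. Convert it to a formula $\Phi_\sigma$, using early variables for $\Phi_0$ and late variables for $\Phi_1$. Add a third group of clauses equating the early string $\xi$ with its late counterpart $\xi'$. Repeat clauses uniformly within each group so that all three groups have the same polynomial size $K$.

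Restrict both languages to length $k$. For every assignment, the Hamming distances satisfy

$$\operatorname{dist}(E(\mathcal L_0),\xi)+\operatorname{dist}(\xi,\xi')+\operatorname{dist}(\xi',E(\mathcal L_1))\ge q/4.$$

One term is at least $q/12$, so at least $\min\{\gamma,1/24\}K$ clauses are violated.

Next apply the expander replacement of [21]. Give every occurrence of a variable its own copy, in the same class. Equate the copies along a bounded-degree graph in which each set $S$ of at most half the vertices has at least $|S|$ outgoing edges. Resetting the copies to their majority value repairs at least as many clauses as it breaks, so the minimum number of violated clauses does not fall.

The new formula has size $O(K)$, bounded occurrences, and no additional mixed clauses. Lemma 15 gives an instance with $n=\Theta(K)$ and $\mathrm{OPT}\ge(1+2\delta)(n+1)$, where $\delta>0$ is independent of the languages. For large $k$, the assumed schedule has $y_{0,N}\ge n+2$.

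For $x\in\{0,1\}^k$, let $U_x=U(Z)$, where $Z$ records $E(x)$. Lemmas 1 and 15 give

$$y_{a,U_x}\ge|U_x|+2\quad\text{if }x\in\mathcal L_0,\qquad y_{a,U_x}\le|U_x|+1\quad\text{if }x\in\mathcal L_1.$$

A polynomial-size circuit can compute $U_x$, evaluate the toll to within $1/3$, and compare it with $|U_x|+3/2$. This separates the languages. □

Table 1 collects the lower bounds.

| Costs | Restriction on the tolls | Worst-case ratio at least | Theorem |
|---|---|---|---|
| asymmetric metric | cost-independent dimension $2^{o(\sqrt n)}$ | $3/2-o(1)$ | 14 |
| asymmetric metric | rank $2^{o(\sqrt n)}$ | $4/3-o(1)$ | 13 |
| asymmetric metric | rank or cost-independent dimension below $2^{(n-3)/24}-1$ | $5/4$ | 10 |
| symmetric, in $\{1,2\}$ | rank or cost-independent dimension at most $2^{\kappa n}$ | $1+\delta$ | 16 |
| symmetric, in $\{1,2\}$ | polynomial circuit size$^\star$ | $1+\delta$ | 17 |

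Table 1: Limits on toll design, each valid for infinitely many $n$. The star marks the assumption $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$.

## 5 Conclusions

We have shown that near-optimal toll schedules for the metric TSP require exponential dimension in the worst case when the basis is fixed in advance, and exponential rank when it is adapted to the costs. The obstacle is one of representation, so better separation routines cannot remove it. In the asymmetric case it already appears on networks with two, three or four lanes.

We have not determined the best ratio attainable in polynomial dimension. For asymmetric metrics, our results place it between $3/2$ and the integrality gap of the Held-Karp relaxation, which is at least $2$. We also do not know whether the $3/2$ barrier persists up to dimension $2^{\Omega(n)}$, or for schedules of small rank. The constant $\delta$ in the symmetric case is small, and we have made no attempt to optimize it.

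Finally, our theorems concern the bound a schedule certifies. A schedule with a weak bound may still direct the salesman along a good tour, so the performance of the price-directed tours proposed in [30] is a separate question.
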